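# DETERMINATION OF FEATURES IN NOISY PATTERNS UNDER A SHARP MARGIN CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Binary patterns are formed as unions of $K$ unknown features, each feature being the intersection of the patterns that contain it. Every feature has at least $N_{\min}$ points, and any two share at most $N_{\max}$. Block, Nilsson, and Duda recovered the features from error-free patterns, in $K$ passes, when $N_{\min}>\frac12(K-1)(K+2)N_{\max}$.

Suppose that each pattern contains at most $f$ features, and that an adversary may delete $e$ points and insert $e$ points in every pattern. We show that if

$$N_{\min}>\min\{K-1,\,f^2\}\,N_{\max}+2(f+1)e,$$

then a polynomial-time algorithm, given $f$ and $e$, determines exactly which patterns contain which features. It finds the features to within an explicit error bound, and exactly when $e=0$. The result holds under a weaker margin condition whose constant cannot be improved. The displayed condition is best possible within a factor of six whenever $K\ge8$ and $2\le f\le K$. For $e=0$, it is exactly best possible when $f\ge K-2\ge2$ or $K\ge2f^2\ge8$. For $e=0$ we also obtain the features in one pass, keeping at most $K$ images between patterns.

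## I INTRODUCTION

### A. FEATURE DETERMINATION IN LEARNING MACHINES

The first layer of a learning machine can be organized by matching each of its threshold elements, or *associators*, to one of the building blocks of the input patterns. These building blocks, or *features*, must be inferred from the patterns. Block, Nilsson, and Duda¹ treated the case in which a pattern is a union of features. They proved that their sequential algorithm finds all $K$ features in $K$ passes, given a suitable threshold. Such a threshold exists only if

$$N_{\min}>\tfrac12(K-1)(K+2)\,N_{\max},\tag{1}$$

where $N_{\min}$ is the least size of a feature and $N_{\max}$ is the greatest overlap of two features. They asked for algorithms covering less restricted pattern sets, and for a treatment of noise.

The subject is now called Boolean matrix factorization. Stockmeyer² showed that finding a smallest set of features is NP-hard. A standard way around this difficulty is to assume that each feature has a *private point*, belonging to no other feature. For additive superposition this is the separability condition of Donoho and Stodden.³ It has led to polynomial-time algorithms,⁴ including linear programs,⁵ which tolerate noise that is small in the record of each point across the patterns.

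For unions, DeSantis and others⁶ characterized the uniqueness of exact minimal factorizations. Lin and Xu⁷ gave necessary and sufficient conditions for identifiability without private points, assuming that every union of features occurs with positive probability. Recovery from noisy unions has been proved in random models. Arora and others⁸ let the features occur independently. The one-pass guarantee of Neumann and Miettinen⁹ takes each pattern to be a randomly corrupted copy of a single feature.

We know of no earlier recovery theorem for unions that allows both the combinations of features and the errors to be chosen adversarially.

### B. OVERLAP AND NOISE

Consider a problem posed in a footnote of Ref. 1. The features are the ten rows and columns of a $5\times5$ retina, and a pattern is one row together with one column. Condition (1) would require features of more than 54 points, whereas these have five. No feature has a private point. But each pattern contains only two features, and we shall see that the inequality $5>2^2$ is enough.

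Noise presents a second difficulty. If one point may be deleted from each pattern, a sufficiently long list can lose every point somewhere, and intersections of patterns become empty. Averaging does not repair this, because two features may be distinguished by only two patterns in the entire list.

### C. STATEMENT OF THE PROBLEM

We ask how large the features must be, compared with their overlap and with the errors, in order to be determined. We give a sufficient condition, algorithms that succeed under it, and examples that limit any further improvement.

The features sought are those that generated the patterns. They need not be minimal in number, even under condition (1). For example, six disjoint features can be placed in four patterns, each feature in a different pair of patterns. The four patterns then form a smaller set of features.

## II MATHEMATICAL FORMULATION

### A. PATTERNS, FEATURES, AND ERRORS

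The retina is a set $S$ of $N$ points. Its subsets are called *images*, and $\|I\|$ is the number of points in the image $I$. For a function $x$ on $S$, we write $x(I)=\sum_{s\in I}x(s)$.

Let $P_1,\dots,P_M$ be the patterns and $F_1,\dots,F_K$ nonempty images. The *occurrence set* of $F_k$ is

$$T_k=\{m:F_k\subseteq P_m\}.$$

We call the $F_k$ a *normalized set of features* if every $T_k$ is nonempty, no feature contains another, and

$$P_m=\bigcup_{k:\,m\in T_k}F_k,\qquad F_k=\bigcap_{m\in T_k}P_m\tag{2}$$

for all $m$ and $k$. **The features are assumed to be normalized throughout.** It follows that

$$T_i\not\subseteq T_k\qquad(i\ne k),\tag{3}$$

since $T_i\subseteq T_k$ would give $F_k\subseteq F_i$.

Put $N_{\min}=\min_k\|F_k\|$ and $N_{\max}=\max_{i\ne k}\|F_i\cap F_k\|$, with $N_{\max}=0$ when $K=1$. Equations (2) are the standing assumptions of Ref. 1. The requirement that no feature contain another is automatic when $N_{\min}>N_{\max}$, and hence under condition (1) or condition (9) below.

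Let the integer $f\ge1$ be an upper bound on the number of features contained in a pattern. The choice $f=K$ imposes no restriction. Write

$$\Lambda=\min\{K-1,\,f^2\}.$$

We observe images $Q_1,\dots,Q_M$ such that

$$\|P_m\setminus Q_m\|\le e,\qquad\|Q_m\setminus P_m\|\le e\qquad(m=1,\dots,M),\tag{4}$$

where $e\ge0$ is an integer. The errors are otherwise arbitrary.

### B. THE MARGIN OF A FEATURE

A *weighting* of $F_k$ is a function $w:S\to[0,1]$ that vanishes outside $F_k$. Its *leakage* is

$$\lambda_k(w)=\max_{m\notin T_k}w(P_m),$$

taken to be zero if every pattern contains $F_k$. The *margin* of $F_k$ is

$$\gamma_k=\max_w\,[\,w(S)-f\lambda_k(w)\,].\tag{5}$$

Two weightings will be used repeatedly. The first puts weight one on the private points of $F_k$. It has no leakage, and its total is at least $\|F_k\|-(K-1)N_{\max}$. The second puts weight one on all of $F_k$. Its leakage is bounded by

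$$\|F_k\cap P_m\|\le fN_{\max}\qquad(m\notin T_k),\tag{6}$$

since such a $P_m$ is a union of at most $f$ other features. This estimate is familiar from the superimposed codes of Kautz and Singleton.¹⁰ Together, the two weightings give

$$\gamma_k\ge\|F_k\|-\Lambda N_{\max}.\tag{7}$$

## III ALGORITHMS

### A. THE THRESHOLD CONDITION

Our main hypothesis is the *margin condition*

$$\gamma_k>2(f+1)e\qquad(k=1,\dots,K).\tag{8}$$

By Eq. (7), it follows from the *threshold condition*

$$N_{\min}>\Lambda N_{\max}+2(f+1)e.\tag{9}$$

It also holds whenever every feature has more than $2(f+1)e$ private points, however large the overlaps may be. Neither sufficient condition depends on the number of patterns or on how often a feature occurs.

### B. TESTING FOR ONE FEATURE

Let $\mathcal B$ be a list of nonempty subsets of $\{1,\dots,M\}$. We say that $\mathcal B$ *blocks* $F_k$ if $B\subseteq T_k$ for some $B\in\mathcal B$. A singleton $\{m\}$ blocks all the features in $P_m$. By Eq. (3), an occurrence set $T_k$ blocks $F_k$ alone.

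We need to decide whether a given pattern $P_r$ contains an unblocked feature. A direct search would select, from each $B$, a pattern that omits the feature sought. There can be exponentially many selections. We therefore replace each selection by a probability distribution $\pi_B$ on $B$.

Introduce nonnegative variables $x(s)$, $\lambda$, $z_B(s)$, and $\pi_B(m)$, subject to

$$x(s)\le1\quad(s\in Q_r),\qquad x(s)=0\quad(s\notin Q_r),\tag{10a}$$

$$\sum_{m\in B}\pi_B(m)=1,\qquad z_B(S)\le\lambda+e\qquad(B\in\mathcal B),\tag{10b}$$

$$x(s)\le z_B(s)+\sum_{m\in B:\ s\notin Q_m}\pi_B(m)\qquad(B\in\mathcal B,\ s\in S).\tag{10c}$$

Here $x$ represents the weights of an associator, and $z_B$ is an allowance for leakage and inserted points. We say that $(r,\mathcal B)$ *passes* if, under these constraints,

$$\max\,[\,x(S)-f\lambda\,]>(2f+1)e.\tag{11}$$

This is decided by one linear program. Appendix B shows that, under the margin condition, $(r,\mathcal B)$ passes if and only if $P_r$ contains an unblocked feature. The length of $\mathcal B$ does not affect this conclusion, so errors do not accumulate as patterns are examined.

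### C. A SEQUENTIAL ALGORITHM

Begin with an empty list $\mathcal T$. For $r=1,\dots,M$, repeat the following steps as long as $(r,\mathcal T)$ passes.

1. Set $\mathcal B=\mathcal T$ and $T=\emptyset$.
2. For $m=1,\dots,M$, test $(r,\mathcal B\cup\{\{m\}\})$. If it passes, add $\{m\}$ to $\mathcal B$. Otherwise add $m$ to $T$.
3. With the resulting $\mathcal B$, maximize $x(S)-2f\lambda$ subject to Eqs. (10). Put $A=\{s:x(s)\ge\frac12\}$.
4. Output $(T,A)$ and add $T$ to $\mathcal T$.

The algorithm uses only the observed images and the bounds $f$ and $e$.

**Theorem 1.** *Suppose that the features are normalized, that each pattern contains at most $f$ of them, and that the observations satisfy Eq. (4). Assume the margin condition (8), or in particular the threshold condition (9). Then the sequential algorithm outputs exactly $K$ pairs. Up to order, they are $(T_1,A_1),\dots,(T_K,A_K)$, where the $T_k$ are the true occurrence sets and*

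$$\|A_k\mathbin{\triangle}F_k\|\le4\Lambda N_{\max}+8fe.\tag{12}$$

*The algorithm solves $M+K(M+2)$ linear programs and runs in time polynomial in $N$, $M$, and $f$. When $e=0$, the features are obtained exactly as $F_k=\bigcap_{m\in T_k}Q_m$.*

### D. TWO PARALLEL ALGORITHMS

When there are no errors, linear programming is unnecessary and one pass suffices. Each of the following rules starts with an empty collection $\mathcal A$ of associator images and updates it when a pattern $P$ arrives. The intersection of an empty family of images is understood to be $S$.

**Rule (a).** Before starting, adjoin to $S$ one point that lies in no pattern. When $P$ arrives, form for each point $s$ the intersection $H(s)$ of those members of $\mathcal A\cup\{P\}$ that contain $s$. Retain each distinct image $H(s)$ that differs from the intersection of all the images $H(s')$ strictly containing it. The retained images form the new $\mathcal A$.

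**Rule (b).** A threshold $\theta$ is given. The candidates are $P$, the members $A$ of $\mathcal A$, and the intersections $A\cap P$. Examine the distinct candidates in order of increasing size. For a candidate $X$, let $X_1,\dots,X_d$ be the candidates already retained that are strictly contained in $X$. Retain $X$ if and only if

$$\|X\setminus(X_1\cup\dots\cup X_d)\|>(1-d/f)\,\theta.\tag{13}$$

The retained candidates form the new $\mathcal A$.

**Theorem 2.** *Let the features be normalized, and let the patterns be presented once, without errors, in any order.*

*(a) If every feature has a private point, and in particular if $N_{\min}>(K-1)N_{\max}$, Rule (a) ends with $\mathcal A=\{F_1,\dots,F_K\}$.*

*(b) If each pattern contains at most $f$ features and $f^2N_{\max}\le\theta<N_{\min}$, Rule (b) ends with $\mathcal A=\{F_1,\dots,F_K\}$.*

*In each case, at most $K$ images are kept between patterns, and an update takes time polynomial in $N$ and $K$.*

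Part (a) covers every pattern set satisfying condition (1), and it requires no parameters. That private points suffice for identification without noise is well known in related settings; Ref. 7 reviews this literature. Rule (a) obtains the one-pass memory bound by using the standard reduction to irreducible elements of a closure system.¹¹

Rule (b) modifies the parallel algorithm of Ref. 1, for which no convergence proof was given. With $f=2$ and $\theta=4$, it solves the example of Section I-B.

### E. SHARPNESS OF THE THRESHOLD

Consider two normalized sets of features on the same retina, each with its own list of $M$ patterns. Call them *confusable* if their families of occurrence sets differ, although one observed list satisfies Eq. (4) for both. No algorithm can be correct on both members of such a pair, whatever its running time.

A confusable pair has *type* $(K,f,b,e)$ if the error bound is $e$ and each member has at most $K$ features, at most $f$ features per pattern, and overlaps at most $b$. Its *size* is the least size of a feature in either member.

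**Theorem 3.** *Let $K,f,b,e$ be nonnegative integers, and let $\Lambda=\min\{K-1,f^2\}$.*

*(a) For all $f,e\ge1$, there is a confusable pair with at most $f$ features per pattern in which every margin is at least $2(f+1)e$.*

*(b) Let $b\ge1$. If $f\ge K-2\ge2$ or $K\ge2f^2\ge8$, there is a pair of type $(K,f,b,0)$ and size $\Lambda b$.*

*(c) For $f\ge2$ and $e\ge1$, there is a pair of type $(f+1,f,0,e)$ and size $2fe$.*

*(d) If $K\ge8$, $2\le f\le K$, and $b+e>0$, there is a pair of type $(K,f,b,e)$ and size at least $\frac16[\Lambda b+2(f+1)e]$.*

*(e) For $f\ge2$ and $e\ge1$, no algorithm can guarantee an error below $fe$ in Eq. (12), even for disjoint features of arbitrarily large size.*

Thus even the strict inequality in the margin condition cannot be relaxed. Theorem 3 is proved in Appendix A, and Theorems 1 and 2 in Appendix B.

## IV CONCLUDING COMMENTS

For normalized features, the required ratio of feature size to overlap has been reduced from $\frac12(K-1)(K+2)$ to $\min\{K-1,f^2\}$. Without noise, the number of passes has been reduced from $K$ to one. An additional $2(f+1)e$ points per feature suffice to recover all occurrence sets in polynomial time under adversarial errors.

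Several questions remain. We have not found the exact threshold for values of $K$ and $f$ between the two ranges of Theorem 3(b), or when overlap and noise are both present. We do not know whether the overlap term in Eq. (12) is necessary when $e>0$. Finally, the sequential algorithm stores all the observations, and it would be useful to attain the same noise tolerance in one pass with little memory.

## APPENDIX A

## PATTERNS THAT DO NOT DETERMINE THEIR FEATURES

### Part 1. Overlapping Features

We give two examples with $e=0$ and overlap one. Replacing each point by $b$ copies multiplies all sizes and overlaps by $b$. By Eq. (2), two different normalized sets for the same pattern list have different families of occurrence sets.

**Example 1.** Let $K\ge4$, and let $S$ be the edge set of the complete graph on $\{1,\dots,K\}$. The patterns are the images $S\setminus\{s\}$, one for each edge $s$. The features are the $K$ stars, a star being the set of edges at one vertex.

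The pattern omitting the edge $ij$ contains precisely the $K-2$ stars at the other vertices, and it is their union. Each star is the intersection of the patterns containing it. The stars have size $K-1$ and overlap one.

Exchanging the points $12$ and $13$ permutes the patterns. It therefore carries the stars to another normalized set with the same parameters. This set is different, because the star at vertex 2 becomes an image containing the disjoint edges $13$ and $24$.

**Example 2.** Let $q\ge2$ and $S=\{1,\dots,q\}^4$. The $4q$ patterns are obtained by fixing one coordinate. The $2q^2$ features are obtained by fixing either coordinates 1 and 2, or coordinates 3 and 4.

Each feature has $q^2$ points. Features of the same kind are disjoint, and features of different kinds share one point. Each pattern contains exactly $q$ features and is their union. Each feature is the intersection of the two patterns containing it.

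Pairing coordinate 1 with 3, and 2 with 4, gives a different normalized set with the same parameters.

Example 1, together with Example 2 for $q=f$, proves Theorem 3(b).

### Part 2. Noisy Patterns

Suppose that $\|P\setminus P'\|\le2e$ and $\|P'\setminus P\|\le2e$. Form $Q$ from $P\cap P'$ and half of each difference, rounded either way. Then $Q$ satisfies Eq. (4) for both $P$ and $P'$. It is therefore enough to compare corresponding patterns.

In each example below, the named blocks are pairwise disjoint. A *large* block has any chosen size of at least $2(f+1)e$.

**Example 3.** Let $f\ge2$ and $e\ge1$. Take blocks $D_1,\dots,D_f$ of size $2e$ and large blocks $C_1,\dots,C_f$. Put $D=\bigcup_iD_i$. The index $i$ runs from 1 to $f$ in the following table.

| | First set | Second set |
|---|---|---|
| Features | $D$ and the $C_i$ | the $C_i\cup D_i$ |
| Pattern $i$ | $D\cup\bigcup_{j\ne i}C_j$ | $\bigcup_{j\ne i}(C_j\cup D_j)$ |
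| Pattern $f+i$ | $C_i$ | $C_i\cup D_i$ |

Both sets are normalized: $D$ is the intersection of the first $f$ patterns in its list, and every other feature is itself a pattern. Within each set the features are disjoint, and a pattern contains at most $f$ of them. Corresponding patterns differ only by $D_i$.

The numbers of features differ, so the pair is confusable. Its size is $\|D\|=2fe$, which proves (c).

For (e), add a large block $W$ to the first $f$ patterns in both lists. Replace $D$ by $W\cup D$ in the first set, and add the feature $W$ to the second. Both sets remain normalized and disjoint, with at most $f$ features per pattern, and they still admit common observations. The feature with occurrence set $\{1,\dots,f\}$ is $W\cup D$ in one and $W$ in the other. Any estimate differs from one of these in at least $fe$ points.

**Example 4.** Let $f,e\ge1$. Take a large block $W$. For each $\sigma\in\{1,2\}$, take blocks $D_0^\sigma,\dots,D_f^\sigma$ of size $2e$ and large blocks $C_1^\sigma,\dots,C_f^\sigma$. Put

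$$F^\sigma=W\cup D_0^\sigma\cup\dots\cup D_f^\sigma,\qquad G=W\cup D_0^1\cup D_0^2.$$

There are two patterns for each $\sigma$ and $i$, where $i$ and $j$ run from 1 to $f$.

| | First set | Second set |
|---|---|---|
| Features | $F^1$, $F^2$, and the $C_i^\sigma$ | $G$ and the $C_i^\sigma\cup D_i^\sigma$ |
| First pattern | $F^\sigma\cup\bigcup_{j\ne i}C_j^\sigma$ | $G\cup\bigcup_{j\ne i}(C_j^\sigma\cup D_j^\sigma)$ |
| Second pattern | $C_i^\sigma$ | $C_i^\sigma\cup D_i^\sigma$ |

As in Example 3, both sets are normalized, with at most $f$ features per pattern. For the first pattern, the two differences are $D_i^\sigma$ and $D_0^{3-\sigma}$. For the second, the only difference is $D_i^\sigma$. The numbers of features differ, so the pair is confusable.

Each $F^\sigma$ has $2(f+1)e$ private points, and every other feature in either set has at least that many. This proves (a).

### Part 3. General Parameters

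Under the hypotheses of (d), put $q=\min\{f,\lfloor\sqrt{K/2}\rfloor\}\ge2$. If $q=f$, then $\Lambda\le q^2$. Otherwise $K<2(q+1)^2$, so that

$$\Lambda\le K-1\le2q^2+4q\le4q^2.$$

For $b>0$, Example 2 thus gives a pair of the required type and of size $a_1=q^2b\ge\Lambda b/4$.

Next put $f'=\min\{f,K-1\}$. Then $f'\ge\frac23(f+1)$. For $e>0$, Example 3 with $f'$ in place of $f$ gives a pair of the required type and of size $a_2=2f'e$. Setting $a_1=0$ if $b=0$ and $a_2=0$ if $e=0$, we have

$$\Lambda b+2(f+1)e\le4a_1+\tfrac32a_2\le6\max\{a_1,a_2\}.$$

This proves (d). Q.E.D.

## APPENDIX B

## CONVERGENCE PROOFS

### Part 1. Correctness of the Test

**Lemma 1.** *If $\mathcal B$ blocks $F_k$, every solution of Eqs. (10) satisfies $x(F_k)\le\lambda+2e$.*

*Proof.* Choose $B\in\mathcal B$ with $B\subseteq T_k$. For $m\in B$ we have $F_k\subseteq P_m$, and hence $\|F_k\setminus Q_m\|\le e$. Summing Eq. (10c) over $F_k$ gives

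$$x(F_k)\le z_B(S)+\sum_{m\in B}\pi_B(m)\,\|F_k\setminus Q_m\|\le\lambda+2e.$$

Q.E.D.

**Lemma 2.** *Let $F_k\subseteq P_r$ be unblocked, and let $w$ be a weighting of $F_k$. Then Eqs. (10) have a solution with $\lambda=\lambda_k(w)$ and $x(S)\ge w(S)-e$.*

*Proof.* Let $x$ equal $w$ on $Q_r$ and zero elsewhere. Since $\|F_k\setminus Q_r\|\le e$, we have $x(S)\ge w(S)-e$.

For each $B\in\mathcal B$, choose $m_B\in B\setminus T_k$. Let $\pi_B$ be concentrated on $m_B$, and let $z_B$ equal $x$ on $Q_{m_B}$ and zero elsewhere. Then

$$z_B(S)\le w(Q_{m_B})\le w(P_{m_B})+e\le\lambda_k(w)+e.$$

The right side of Eq. (10c) equals $x(s)$ when $s\in Q_{m_B}$, and equals one otherwise. All the constraints are therefore satisfied. Q.E.D.

**Lemma 3.** *Under condition (8), $(r,\mathcal B)$ passes if and only if $P_r$ contains an unblocked feature.*

*Proof.* There are two cases.

*Case (a): $P_r$ contains an unblocked feature $F_k$.* Apply Lemma 2 to a weighting that attains $\gamma_k$. The resulting solution has

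$$x(S)-f\lambda\ge\gamma_k-e>(2f+1)e.$$

*Case (b): Every feature in $P_r$ is blocked.* For any solution, Eq. (10a) gives $x(S\setminus P_r)\le e$. The pattern $P_r$ is a union of at most $f$ blocked features, so Lemma 1 gives

$$x(S)\le e+f(\lambda+2e).$$

Thus $x(S)-f\lambda\le(2f+1)e$. Q.E.D.

### Part 2. Proof of Theorem 1

**Occurrence sets.** Suppose inductively that $\mathcal T$ consists of distinct true occurrence sets. By Eq. (3), it blocks exactly the corresponding features.

Consider one execution of Steps 1–4. The pair $(r,\mathcal B)$ passes at the start, and Step 2 preserves this property. By Lemma 3, some $F_k\subseteq P_r$ is unblocked by the final list $\mathcal B$. In particular, $T_k\notin\mathcal T$.

If $m\notin T$, then $\{m\}$ belongs to the final list, and so $m\notin T_k$.

Conversely, suppose that $m\notin T_k$. The list in use when $m$ was examined is part of the final list, so it did not block $F_k$. Neither does $\{m\}$. The test therefore passed, and $m\notin T$.

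Hence $T=T_k$, which completes the induction. Each execution finds a new occurrence set. By Lemma 3, the repetitions at index $r$ stop exactly when those of all the features in $P_r$ have been found. Every feature occurs in some pattern, so each occurrence set is output exactly once.

**Accuracy.** Let $x,\lambda$ be optimal in Step 3 of the execution that finds $T_k$. For $i\ne k$, Eq. (3) supplies an index $m\in T_i\setminus T_k$. Since $\{m\}\in\mathcal B$, the feature $F_i$ is blocked. At most $f-1$ such features lie in $P_r$, and Lemma 1 gives

$$x(S\setminus F_k)\le e+(f-1)(\lambda+2e)\le f\lambda+(2f-1)e.$$

Put $\Delta=\sum_s|x(s)-\mathbf 1_{F_k}(s)|$. For every weighting $w$ of $F_k$,

$$\begin{aligned}
\Delta&=\|F_k\|-x(S)+2x(S\setminus F_k)\\
&\le\|F_k\|-[\,x(S)-2f\lambda\,]+(4f-2)e\\
&\le\|F_k\|-w(S)+2f\lambda_k(w)+(4f-1)e.
\end{aligned}\tag{B-1}$$

The last line follows from optimality and Lemma 2. The two weightings of Section II-B now give

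$$\Delta\le\min\{K-1,\,2f^2\}N_{\max}+4fe\le2\Lambda N_{\max}+4fe.$$

Every point of $A_k\mathbin{\triangle}F_k$ contributes at least $\frac12$ to $\Delta$. This proves Eq. (12). The assertion for $e=0$ follows from Eq. (2).

**Running time.** Each feature accounts for $M+2$ linear programs, and each index $r$ for one further unsuccessful test. Every list has at most $K+M$ members, and $K\le fM$. Also $e\le N$, by condition (8). The programs therefore have polynomial size and integer coefficients of polynomial magnitude. Rational linear programs can be solved exactly in polynomial time.¹² Q.E.D.

### Part 3. Proof of Theorem 2(a)

For an image $X$, let $h_t(X)$ be the intersection of those patterns among $P_1,\dots,P_t$ that contain $X$. Write $h_t(s)$ for $h_t(\{s\})$. We claim that after $t$ patterns,

$$\bigcap\{A\in\mathcal A:s\in A\}=h_t(s)\qquad(s\in S).\tag{B-2}$$

This holds for $t=0$. If it holds at time $t-1$, Rule (a) computes $H(s)=h_t(s)$ on receiving $P_t$. Let $\mathcal H$ be the collection of these images.

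By downward induction on size, every member of $\mathcal H$ is the intersection of the retained members containing it. Moreover, each member of $\mathcal H$ is an intersection of some of $P_1,\dots,P_t$, so it contains $s$ if and only if it contains $h_t(s)$. These two facts give Eq. (B-2) at time $t$.

A pattern contains $s$ if and only if it contains some feature that contains $s$. Consequently,

$$h_t(s)=\bigcap_{k:\,s\in F_k}h_t(F_k).\tag{B-3}$$

Taking $s$ to be a private point of $F_k$ shows that $h_t(F_k)\in\mathcal H$ for every $k$. A retained image $h_t(s)$ must therefore equal one of the terms on the right of Eq. (B-3). Otherwise it would be an intersection of strictly larger members of $\mathcal H$. Thus at most $K$ images are retained.

At time $M$ we have $h_M(F_k)=F_k$, so only features are retained. By Eq. (B-3), every member of $\mathcal H$ other than $S$ is then contained in a feature. No feature contains another, so no member other than $S$ strictly contains $F_k$. The adjoined point ensures that $F_k\ne S$. Hence every $F_k$ is retained.

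An update forms and compares at most $N$ images, which takes polynomial time. Q.E.D.

### Part 4. Proof of Theorem 2(b)

Call $h_t(F_k)$ a *hull* at time $t$ if $F_k$ occurs in one of $P_1,\dots,P_t$. We show by induction on $t$ that $\mathcal A$ is exactly the collection of distinct hulls. This is clear for $t=0$.

Assume it at time $t-1$. A hull $h_t(F_k)$ equals $h_{t-1}(F_k)$ if $F_k\not\subseteq P_t$. It equals $P_t$ if $F_k$ first occurs in $P_t$, and equals $h_{t-1}(F_k)\cap P_t$ in the remaining case. Thus every hull at time $t$ is a candidate.

Every candidate $X$ is the intersection of a nonempty family of patterns already presented. If $F_k\not\subseteq X$, one of these patterns does not contain $F_k$. By Eq. (6), each feature therefore satisfies one of the alternatives

$$F_k\subseteq h_t(F_k)\subseteq X,\qquad\text{or}\qquad F_k\not\subseteq X\ \text{ and }\ \|F_k\cap X\|\le\theta/f.\tag{B-4}$$

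In the first alternative $F_k$ has already occurred, so $h_t(F_k)$ is a hull.

Now consider the candidates in the order examined, and suppose that the decisions before $X$ were correct. Then $X_1,\dots,X_d$ are exactly the hulls strictly contained in $X$.

*Case (a): $X$ is a hull, say $X=h_t(F_k)$.* No $X_j$ contains $F_k$, since it would then contain $X$. Applying Eq. (B-4) to each $X_j$ gives

$$\|X\setminus(X_1\cup\dots\cup X_d)\|\ge N_{\min}-d\theta/f>(1-d/f)\,\theta.$$

Thus $X$ is retained.

*Case (b): $X$ is not a hull.* Let $c$ be the number of features contained in $X$. Their hulls are strictly contained in $X$, and are exactly $X_1,\dots,X_d$. Hence $d\le c$, and the $X_j$ cover all $c$ of these features.

Choose a pattern containing $X$. It is the union of these $c$ features and at most $f-c$ others. By Eq. (B-4), each of the others meets $X$ in at most $\theta/f$ points. Therefore

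$$\|X\setminus(X_1\cup\dots\cup X_d)\|\le(f-c)\,\theta/f\le(1-d/f)\,\theta,$$

and $X$ is rejected.

This completes both inductions. There are at most $K$ hulls and $2K+1$ candidates at each step, which gives the bounds on storage and time. At time $M$ the hulls are the features, by Eq. (2). Q.E.D.
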